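# Private Statistical Estimation from Summaries: Gaussians Have No Small Sufficient Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, a sample from an exponential family can be replaced by its sufficient statistic at no loss. We ask how large a statistic must be for an optimal *differentially private* (DP) estimator to be computable from it. For the mean of a $d$-dimensional Gaussian under pure DP, when privacy dominates the error, the answer is $\min\{nd,e^{\Theta(\sqrt d)}\}$ bits up to a factor $\log n$. For $n$ polynomial in $d$ it is $\Theta(nd)$ bits, as many as the signs of all entries of the dataset. More generally, for $\mathrm{poly}(d,\log n)\le s\le n$, the best $s$-bit statistic multiplies the error due to privacy by $\Theta(1+\sqrt d/\log s)$. The lower bound holds for arbitrary statistics and extends to approximate DP and to covariance estimation. The matching upper bound holds for every well-conditioned exponential family and uses only the numbers of samples that survive a fixed list of truncations. Our main tool is a version of Pisier's $K$-convexity inequality in which mutual information replaces dimension.

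## 1 Introduction

Differential privacy [DMNS06] limits the effect of any one record on the output of an analysis. For parametric models, a common way to achieve it is to reduce the data to a short summary of bounded sensitivity and then randomize. Exponential families seem well suited to this approach, since the sum $\sum_i T(x_i)$ of their sufficient statistics determines the likelihood.

**Summarizing the Data.** When $T$ is unbounded, this sum has infinite sensitivity. Zampetakis and Zhou [ZZ25] discard the samples outside a bounded survival set and privately maximize the truncated likelihood. A truncated exponential family is again an exponential family, so their objective still depends on the data through one short vector. For a Gaussian mean, the privacy term in their sample complexity is $d/(\alpha\varepsilon)$ *times* a power of $\log(1/\delta)$. Estimators with access to the whole dataset pay for $\log(1/\delta)$ only additively, and for a bounded mean they allow $\delta=0$ [BKSW19, HKMN23]. One might hope to close this gap with a better survival set, higher moments, or a robust estimate in place of the sum. This suggests the following question.

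> *How much of the dataset must be kept so that an optimal private estimator can still be computed from what is kept?*

We show that, under pure privacy, **no statistic much smaller than the dataset suffices until the sample size is exponential in $\sqrt d$**, even for $\mathcal N(\mu,I)$.

### 1.1 Contributions

Consider $n$ samples from $\mathcal N(\mu,I_d)$ with $\|\mu\|\le1$. With access to all the data, the optimal $\varepsilon$-DP error is of order $\min\{1,r^\star\}$, where
$$r^\star:=\sqrt{d/n}+d/(n\varepsilon).$$
We prove the following for algorithms that see only an $s$-bit statistic.

- (See **Theorem 3.1**) For $s\le n$, every $(\varepsilon,\delta)$-DP estimator with small error has error at least of order
$$\frac d{n\varepsilon}\cdot\frac{\sqrt{\min\{d,\log(\varepsilon/\delta)\}}}{\log s}.$$
Thus the multiplicative dependence on $\delta$ cannot be removed once $\log(\varepsilon/\delta)\gg\log^2s$. The theorem also covers $s>n$.
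- (See **Theorem 4.1**) In every well-conditioned $m$-parameter exponential family, the survivor counts of $\tilde O(m^2)e^{2k}$ fixed sets support a pure DP estimator whose privacy error is $O(1+\sqrt m/k)\cdot m/(n\varepsilon)$.
- (See **Theorem 5.1** and **Corollary 5.2**) For Gaussian means and $\mathrm{poly}(d,\log n)\le s\le n$, these bounds match up to constants. They also give the size of the smallest statistic that supports the optimal rate.
- (See **Theorem 5.3**) For Gaussian covariances and $s\le n\le e^d$, the pure DP error is $\Omega(d^{5/2}/(n\varepsilon\log s))$. With all the data, the privacy term is $\tilde O(d^2/(n\varepsilon))$.

**Technical Contributions.** Suitably floored, the log-probability of an output event of a private algorithm is a low-sensitivity function of the data. If the algorithm is accurate, some of these functions must change quickly when $\mu$ moves in a random direction. We call the best possible rate of change the *width* of the statistic.

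For bounded functions in an $N$-dimensional linear space, Pisier's inequality bounds the analogous quantity by $O(\log N)$. The functions of an $s$-bit statistic form a space of dimension $2^s$, so this only gives $O(s)$. We prove the bound $O(\log s)$ for $s\le n$. The improvement comes from the fact that $n$ independent samples share the $s$ bits. We split the joint law of one sample and the statistic according to pointwise mutual information, and apply hypercontractivity at a different scale on each piece.

### 1.2 Related Works

**DP Estimation from Sufficient Statistics.** Perturbing a bounded or truncated sufficient statistic is a standard technique [FGWC16, BS18, AP26], and [ZZ25] corrects the truncation bias in high dimensions. These works analyze particular statistics. We know of no earlier lower bound for this estimation problem that covers all statistics of a given size.

**DP Gaussian Estimation.** The rate $r^\star$ and its covariance analogue are attained up to logarithms in [BKSW19], and in polynomial time in [HKMN23]; see also [HKM22]. Hardt and Talwar [HT10] and Steinke and Ullman [SU16] prove that releasing $d$ bounded averages on *worst-case* data can require Euclidean error $d^{3/2}/(n\varepsilon)$ and $d\sqrt{\log(1/\delta)}/(n\varepsilon)$, respectively. These are the closest earlier lower bounds. They do not apply when accuracy is required only on Gaussian data.

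**Privacy and Memory.** Dinur et al. [DSWZ23] prove a space lower bound for DP under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] prove unconditional bounds for user-level streaming problems. They allow secret randomness while the data is read, so their results are incomparable with ours.

**$K$-Convexity.** Lemma 3.5 adapts Pisier's inequality [Pis80]. The use of Bernstein's inequality in its proof is due to Bourgain and Milman [BM87]; see [IRRRY20] for an exposition. Our upper bound follows Bourgain's proof that Pisier's inequality is sharp [Bou84], which randomly sparsifies a sine-like function. It also uses Krivine's factorization of the sine [Kri79]. Kattis and Nikolov [KN17] previously used Gaussian width for DP lower bounds.

## 2 Preliminaries

Standard analytic facts are collected in Appendix A.

### 2.1 Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\gamma$ is the standard Gaussian measure. Constants $c,C>0$, and those hidden by $\lesssim$ and $\asymp$, are absolute unless stated otherwise. Throughout, $\varepsilon\in(0,1]$, $\delta\in[0,1)$ and $\log(\varepsilon/0)=\infty$. We set
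$$\kappa(s,n):=\log s+\sqrt{(s/n)\log s}.$$

Two datasets are neighbors if they differ in one entry. A function has *sensitivity* $1$ if it changes by at most $1$ between neighbors. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]+\delta$ for all neighbors $x,x'$ and all events $E$. Pure DP, or $\varepsilon$-DP, is the case $\delta=0$.

### 2.2 Algorithms Based on a Statistic

**Definition 2.1.** A *statistic* is a measurable map $f$ from datasets to a standard Borel space. It has *$s$ bits* if it takes at most $2^s$ values. An algorithm is *based on $f$* if it has the form $\mathcal B(f(x))$ for a randomized map $\mathcal B$.

The value $f(x)$ is never released. Only the composition has to be private, and neither map has to be efficient.

Our lower bounds use the *Gaussian linear model*: the samples $X_i\sim\mathcal N(A_i\theta,I_d)$ are independent, $\theta\in\mathbb R^m$ is unknown, and the matrices $A_i\in\mathbb R^{d\times m}$ are fixed. The *mean model* is the case $m=d$ and $A_i=I$. The *information size* of $f$ is
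$$\operatorname{info}(f):=\sup_{\theta\in\mathbb R^m}\sum_{i=1}^n I(X_i;f(X)).$$
By independence, the sum is at most $I(X;f(X))$, so an $s$-bit statistic has information size at most $s$. Real-valued statistics can also have small information size. For example, the exact sample mean has information size $\frac{nd}2\log\frac n{n-1}\le d$ in the mean model with $n\ge2$.

### 2.3 Exponential Families

Let $q_\theta(x)=\exp(\theta^\top T(x)-\Upsilon(\theta))$ be densities with respect to any base measure, where $T(x)\in\mathbb R^m$. The data is drawn from $q_{\theta^\star}$.

**Assumption 2.2 (Statistical Assumptions).** There is a parameter set $\Theta$ such that:

- **(S1)** (Bounded Condition Number) $\lambda I\preceq\operatorname{Cov}_{q_\theta}[T]\preceq I$ for all $\theta\in\Theta$, where $\lambda>0$.
- **(S2)** (Interior Warm Start) We know a convex body $K\ni\theta^\star$ of diameter at most $R$ whose $\eta$-neighborhood lies in $\Theta$, where $\eta>0$.

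Up to constant factors in $\eta$ and $R$, these follow from the conditioning, interiority and warm-start hypotheses of [ZZ25]. The family $\mathcal N(\mu,I)$ with $\|\mu\|\le1$ satisfies them with absolute constants.

## 3 The Price of Summarizing

Our main result is a lower bound for every statistic.

**Theorem 3.1.** *Let $s\ge8$, $\alpha\in(0,1/12]$ and $L:=\min\{d,\log(\varepsilon/\delta)\}\ge300$. Let $f$ have information size at most $s$ in the mean model. Suppose an $(\varepsilon,\delta)$-DP algorithm based on $f$ satisfies $\|\hat\mu-\mu\|\le\alpha$ with probability at least $0.95$ whenever $\|\mu\|\le1$. Then*
$$\alpha\gtrsim\frac{d\sqrt L}{n\varepsilon\,\kappa(s,n)}.$$

**Remark 3.2 (Scope).** The theorem covers truncated or clipped sums kept to finite precision, histograms, and the final state of any deterministic streaming algorithm. It also covers a deterministic estimate stored with a few stability scores, as in propose-test-release. An $s$-bit statistic may depend on a public seed, provided privacy holds for each seed: the proof uses only the success probability under a prior, so we can fix the best seed. Secret randomness must be excluded from $f$, since otherwise $f$ could be the private estimate itself.

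### 3.1 Technical Overview

The proof compares two bounds on the following quantity.

**Definition 3.3 (Width).** A *test* for $f$ is a bounded measurable function $g(z,c)$ such that $x\mapsto g(z,f(x))$ has sensitivity $1$ for every $z$. In the Gaussian linear model, with $Z\sim\mathcal N(0,I_m)$ independent of $X$, the *width* of $f$ is
$$w(f):=\sup_{\theta\in\mathbb R^m}\ \sup_{\text{tests }g}\ \frac1n\,\mathbb E_\theta\Big[g(Z,f(X))\sum_{i=1}^n\langle A_iZ,X_i-A_i\theta\rangle\Big].$$

Given $Z$, the expectation is the derivative of $\theta\mapsto\mathbb E_\theta\,g(Z,f(X))$ in the direction $Z$. In the mean model we always have $w(f)\le\sqrt d$, by identity (3) in Appendix B.

- Section 3.2 shows that an accurate private estimator requires large width.
- Section 3.3 bounds the width in terms of the information size.
- Section 3.4 sharpens this bound for polynomially many samples.
- Section 3.5 proves Theorem 3.1.

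### 3.2 Privacy Forces Large Width

**Lemma 3.4.** *In the Gaussian linear model, let $\theta\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$, and let $L:=\min\{m,\log(\varepsilon/\delta)\}\ge300$. Suppose an $(\varepsilon,\delta)$-DP algorithm based on $f$ satisfies $\|\hat\theta-\theta\|\le\sigma\sqrt m/6$ with probability at least $0.9$. Then*
$$\sigma n\varepsilon\,w(f)\ge\sqrt{mL}/600.$$

The proof, in Appendix B.1, uses the Gaussian rotation of Maurey and Pisier [Pis86]. Along this path the velocity of $\theta$ is independent of its position, as Definition 3.3 requires.

### 3.3 Small Statistics Have Small Width

**Lemma 3.5.** *Suppose $A_iA_i^\top=a_i^2I_d$ with $0\le a_i\le a$ for all $i$. If $\operatorname{info}(f)\le s$ and $s\ge8$, then $w(f)\lesssim a\,\kappa(s,n)$.*

The bound does not depend on the dimension. We prove it in Appendix B.2.

### 3.4 Polynomially Many Samples

Lemma 3.5 leaves room for width $\Omega(\sqrt d)$ with $nd/\log n$ bits. The next lemma excludes this when $n$ is polynomial in $d$. We prove it in Appendix B.3 and use it in Corollary 5.2.

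**Lemma 3.6.** *For every integer $D\ge1$ and every $\zeta>0$ there is a constant $C_{D,\zeta}$ such that, in the mean model with $n\le d^D$,*
$$\frac{w(f)}{\sqrt d}\le\zeta+C_{D,\zeta}\left(\frac{\operatorname{info}(f)/n+\log(2n)}{d}\right)^{1/4}.$$

### 3.5 Proof of Theorem 3.1

Let $\sigma=6\alpha/\sqrt d$ and $\mu\sim\mathcal N(0,\sigma^2I)$. By Chebyshev's inequality, $\Pr[\|\mu\|>1]\le\Pr[\chi^2_d>4d]<0.001$. So Lemma 3.4 applies and gives
$$\alpha\,w(f)\ge\frac{d\sqrt L}{3600\,n\varepsilon}.\tag{1}$$
Lemma 3.5 with $a=1$ completes the proof. ∎

## 4 Privately Estimating Exponential Families from Survivor Counts

The denominator $\log s$ in Theorem 3.1 is attained by a statistic built from truncations alone.

**Theorem 4.1.** *Under Assumption 2.2 there is a constant $C=C(\lambda,\eta,R)$ with the following property. For every real $k\ge1$ there are sets $S_0,\dots,S_N$, independent of $n$ and $\varepsilon$, with $N\le Cm^2\log(2m)e^{2k}$. There is an $\varepsilon$-DP algorithm based on the counts*
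$$f(x)=\big(|\{i:x_i\in S_j\}|\big)_{j=0}^N$$
*such that, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\|\hat\theta-\theta^\star\|\le C\left(\sqrt{\frac{m+\log(1/\beta)}n}+\Big(1+\frac{\sqrt m}k\Big)\frac{m+\log(1/\beta)}{n\varepsilon}\right).$$

Truncation to a ball bounds each linear function of the centered statistic by $O(\sqrt m)$. With more sets we can replace that linear function by a sine of the same slope and smaller amplitude.

Fix $\theta_0\in K$ and write $\bar T=T-\mathbb E_{\theta_0}T$. Let $\mathcal V$ be a $(\lambda/4)$-net of the unit sphere with $|\mathcal V|\le(12/\lambda)^m$.

**Lemma 4.2.** *There are sets $S_0,\dots,S_N$ with $N\le Cm^2\log(2m)e^{2k}$, a number $\omega>0$ with $1/\omega\le C(1+\sqrt m/k)$, and functions $\psi_v\in\operatorname{span}\{\mathbf 1_{S_j}\}$ such that, for all $v\in\mathcal V$ and $\theta\in K$,*
$$\sup_x|\psi_v(x)|\le2/\omega,\qquad\|\psi_v-\langle v,\bar T\rangle\|_{L^2(q_\theta)}\le\lambda/4.$$

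**Pseudocode.** Algorithm 4.1 is the exponential mechanism [MT07] with a minimum-distance score, in the spirit of [BKSW19]. As in [ZZ25], the data and the model undergo the same truncation, which corrects the bias.

> **Algorithm 4.1: Estimation from Survivor Counts**
>
> **Input:** counts $f(x)$, sample size $n$, privacy parameter $\varepsilon$.
>
> 1. For each $v\in\mathcal V$, compute $\hat\psi_v=\frac1n\sum_i\psi_v(x_i)$ from the counts.
> 2. Let $\mathcal L(\theta)=\max_{v\in\mathcal V}|\hat\psi_v-\mathbb E_\theta\psi_v|$.
> 3. Return $\hat\theta\in K$ drawn with Lebesgue density proportional to $\exp(-n\varepsilon\omega\,\mathcal L(\theta)/8)$.

Lemma 4.2 and Theorem 4.1 are proved in Appendix C. We do not claim that the algorithm runs in polynomial time.

## 5 Private Gaussian Estimation

### 5.1 Private Gaussian Mean Estimation

Let $\mathcal R_s(\varepsilon,\delta)$ be the infimum of $\sup_{\|\mu\|\le1}(\mathbb E\|\hat\mu-\mu\|^2)^{1/2}$ over all $(\varepsilon,\delta)$-DP algorithms based on an $s$-bit statistic.

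**Theorem 5.1.** *Let $n\ge d\ge300$.*

1. *If $C(d\log 2n)^3\le s\le n$, then*
$$\mathcal R_s(\varepsilon,0)\asymp\min\Big\{1,\ \sqrt{\frac dn}+\frac d{n\varepsilon}\Big(1+\frac{\sqrt d}{\log s}\Big)\Big\}.$$
2. *If $s\ge n$, then $\mathcal R_s(\varepsilon,0)\lesssim r^\star(1+\sqrt{nd/s})$.*
3. *If $s\ge d\log_2(n+1)$ and $\delta>0$, then $\mathcal R_s(\varepsilon,\delta)\lesssim\sqrt{d/n}+d\sqrt{\log(2/\delta)}/(n\varepsilon)$.*

Privacy dominates $r^\star$ when $n\le d/\varepsilon^2$. In that regime, part 2 matches Theorem 3.1 within a factor $O(\log s)$. Part 3 is the usual Gaussian mechanism bound, included for comparison. It matches Theorem 3.1 within a factor $O(\log s)$ when $s\le n$ and $e^{-d}\le\delta\le\varepsilon^2$.

We can now answer the question from the introduction.

**Corollary 5.2.** *Fix a sufficiently large constant $P$, and suppose $12Pd/\varepsilon\le n\le d/\varepsilon^2$. Let $s^\star$ be the least number of bits in a statistic that supports an $\varepsilon$-DP estimator with error at most $Pd/(n\varepsilon)$, with probability $0.95$, for all $\|\mu\|\le1$. Then, for all large $d$,*
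$$c_P\min\Big\{\frac{nd}{\log n},\ e^{c_P\sqrt d}\Big\}\ \le\ s^\star\ \le\ \min\big\{nd,\ e^{C\sqrt d}\log n\big\}.$$
*If also $n\le d^D$, and $d$ is large in terms of $P$ and $D$, then $s^\star\ge c_{P,D}\,nd$. The lower bounds do not need the hypothesis $n\le d/\varepsilon^2$.*

Both results are proved in Appendix D.1.

### 5.2 Private Gaussian Covariance Estimation

**Theorem 5.3.** *Let $d$ be even, $n\le e^d$, $s\ge8$, $\alpha\in(0,1/12]$ and $L:=\min\{d^2/4,\log(\varepsilon/\delta)\}\ge300$. Consider an $(\varepsilon,\delta)$-DP algorithm based on an $s$-bit statistic of $n$ samples from $\mathcal N(0,\Sigma)$. Suppose $\|\widehat\Sigma-\Sigma\|_F\le\alpha$ with probability at least $0.95$ whenever $I/4\preceq\Sigma\preceq4I$. Then*
$$\alpha\gtrsim\frac{d^{3/2}\sqrt L}{n\varepsilon\,\kappa(s,n)}.$$

On this class, the Frobenius error is within a factor $4$ of the relative Frobenius error used in [ZZ25]. The proof is in Appendix D.2.

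## 6 Conclusion & Future Work

One truncated sum supports near-optimal Gaussian estimation when $\log(1/\delta)$ is small. Under pure privacy, the best statistic of size $s\le n$ saves only a factor $\log s$ of the $\sqrt d$ that a single sum loses.

Logarithmic gaps remain for $s>n$ and for $\delta>0$, and we have not matched Theorem 5.3 with an upper bound. Our lower bounds also do not cover statistics chosen adaptively over several private rounds. It would be interesting to know how many rounds of truncated sums are needed for the optimal pure DP rate.

## Appendix A: Deferred Preliminaries

Let $\Pi_j$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of degree exactly $j$. For $|\rho|\le1$, define
$$U_\rho u(x)=\mathbb E\,u(\rho x+\sqrt{1-\rho^2}\,Z),\qquad Z\sim\gamma.$$
Then $U_\rho=\sum_j\rho^j\Pi_j$.

**Proposition A.1 (Hypercontractivity [Nel73]).** *For $u\in L^2(\gamma)$ and $r\in(0,1]$, we have $\|U_ru\|_2\le\|u\|_{1+r^2}$. In particular, $\|\Pi_ju\|_2\le r^{-j}\|u\|_{1+r^2}$.*

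**Proposition A.2 (Efron–Stein and Donsker–Varadhan; see [BLM13]).** *A sensitivity-$1$ function of $n$ independent variables has variance at most $n$. If $\tilde V,\tilde W$ are independent and have the same marginals as $V,W$, then every measurable $h\ge0$ satisfies*
$$\mathbb E\,h(V,W)\le I(V;W)+\log\mathbb E\,e^{h(\tilde V,\tilde W)}.$$

**Proposition A.3.** *Let $\Phi(\rho)=\sum_jc_j\rho^j$ with $|c_j|\le Br^{-j}$, and suppose $|\Phi|\le M$ on $[-r/2,r/2]$. Then, for every integer $J\ge1$,*
$$|c_1|\le\frac{2J}r\,(M+2^{-J}B).$$

*Proof.* The degree-$J$ Taylor polynomial is bounded by $M+2^{-J}B$ on $[-r/2,r/2]$. Rescale and apply Bernstein's inequality, which states that $|p'(0)|\le J\max_{[-1,1]}|p|$ for polynomials $p$ of degree at most $J$. ∎

## Appendix B: Omitted Proofs from Section 3

### B.1 Proof of Lemma 3.4

**The test.** Let $t=\sqrt L/8$ and $\tau=e^{-t^2/2}=e^{-L/128}$. Since $L\le\log(\varepsilon/\delta)$, we have $\delta\le\varepsilon\tau$. For $h\in\mathbb R^m$ define
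$$p(h,c)=\Pr_{y\sim\mathcal B(c)}\big[\langle y,h\rangle>t\|y\|\big],\qquad g(h,c)=\log(p(h,c)+\tau).$$
For neighbors $x,x'$, privacy gives
$$p(h,f(x))+\tau\le e^\varepsilon p(h,f(x'))+(1+\varepsilon)\tau\le e^\varepsilon\big(p(h,f(x'))+\tau\big).$$
Hence $g/\varepsilon$ is a test.

**The path.** Let $G,H$ be independent standard Gaussian vectors in $\mathbb R^m$, and set
$$\theta_u=\sigma(G\cos u+H\sin u),\qquad Z_u=-G\sin u+H\cos u.$$
For each $u$, the vectors $\theta_u/\sigma$ and $Z_u$ are independent standard Gaussians, and $H=(\theta_u/\sigma)\sin u+Z_u\cos u$.

Let $\Psi(u)=\mathbb E\,g(H,f(X))$, where $X$ is drawn with parameter $\theta_u$. Since $g$ is bounded, we may differentiate the Gaussian density under the expectation:
$$\Psi'(u)=\sigma\,\mathbb E\Big[g(H,f(X))\sum_i\langle A_iZ_u,X_i-A_i\theta_u\rangle\Big].$$
Given $\theta_u$, the vector $H$ is a function of $Z_u$, and $Z_u$ is independent of $X$. Therefore
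$$\Psi'(u)\le\sigma n\varepsilon\,w(f).\tag{2}$$

**The endpoints.** At $u=0$, the output is independent of $H$. The Gaussian tail bound gives $\mathbb Ep\le\tau$, so $\Psi(0)\le\log(2\tau)$ by Jensen's inequality.

Now let $\varphi=\arcsin\sqrt{L/m}$, and let $y$ be the output at $u=\varphi$. The events
$$\|y-\theta_\varphi\|\le\sigma\sqrt m/6,\qquad\|\theta_\varphi\|\ge\sigma\sqrt m/2,\qquad\langle y,Z_\varphi\rangle\ge-2\|y\|$$
fail with probability at most $0.1$, $0.02$ and $0.03$, respectively. The second bound is Chebyshev's inequality with $m\ge300$. The third uses the independence of $y$ and $Z_\varphi$.

When all three hold, $\|y-\theta_\varphi\|\le\|\theta_\varphi\|/3$. Thus $y\neq0$ and $\langle y,\theta_\varphi\rangle/\|y\|\ge\|\theta_\varphi\|/2$, which gives
$$\frac{\langle y,H\rangle}{\|y\|}\ge\frac{\sqrt m}4\sin\varphi-2=\frac{\sqrt L}4-2>t.$$
So $\mathbb Ep\ge0.8$ at $u=\varphi$. By concavity, $\log(p+\tau)\ge(1-p)\log\tau$ for $p\in[0,1]$, and hence $\Psi(\varphi)\ge0.2\log\tau$.

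Combining the two endpoints,
$$\Psi(\varphi)-\Psi(0)\ge L/160-\log2\ge L/320.$$
The lemma follows from (2) and $\varphi\le\frac\pi2\sqrt{L/m}$. ∎

### B.2 Proof of Lemma 3.5

**Reduction to one sample.** Fix $\theta$. After translating each sample, we may assume that $X_1,\dots,X_n$ are i.i.d. with law $\gamma$. Write $F=f(X)$ and $b_i=I(X_i;F)$, so that $\sum_ib_i\le s$.

Terms with $a_i=0$ vanish. For the others, $A_iZ/a_i$ is standard Gaussian in $\mathbb R^d$ and is independent of the component of $Z$ in $\ker A_i$. Conditioning on that component shows that the $i$-th term in Definition 3.3 is at most $a\,w_i$, where
$$w_i:=\sup_{\text{tests }g}\mathbb E\big[g(Z,F)\langle Z,X_i\rangle\big],\qquad Z\sim\mathcal N(0,I_d).$$
It suffices to prove $\frac1n\sum_iw_i\lesssim\kappa(s,n)$.

Fix $i$ and a test $g$, and write $b=b_i$. Subtracting a function of $z$ does not change the expectation, so assume $\mathbb E\,g(z,F)=0$ for every $z$. Then $|g(z,F)|\le n$, and $\mathbb E\,g(z,F)^2\le n$ by Proposition A.2.

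As in fingerprinting arguments [DSSUV15], let $F'$ be the value of $f$ after $X_i$ is replaced by an independent copy. Since $X_i$ is centered and independent of $(Z,F')$,
$$\mathbb E\big[g(Z,F)\langle Z,X_i\rangle\big]=\mathbb E\big[(g(Z,F)-g(Z,F'))\langle Z,X_i\rangle\big].\tag{3}$$
Moreover, $|g(z,F)-g(z,F')|\le1$ for all $z$.

**Information layers.** Let $\nu$ be the law of $F$. The pair $(X_i,F')$ has law $\gamma\otimes\nu$, and unlabelled integrals below are with respect to this measure. Since $b<\infty$, the pair $(X_i,F)$ has a density $\ell$ with respect to $\gamma\otimes\nu$, and
$$b=\int(\ell\log\ell-\ell+1).$$
Define
$$\Omega_0=\{\ell\le s\},\qquad\Omega_k=\{s^{2^{k-1}}<\ell\le s^{2^k}\}\quad(k\ge1).$$
Let $E_k$ be the event $(X_i,F)\in\Omega_k$, and let $\pi_k=\Pr[E_k]$.

The function $y\log y-y+1$ is at least $(y-1)^2/(2s)$ on $[0,s]$, because its second derivative there is at least $1/s$. It is at least $\frac12y\log y$ for $y\ge s>e^2$. Hence
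$$\int_{\Omega_0}(\ell-1)^2\le2sb,\qquad\sum_{k\ge1}2^k\pi_k\le\frac{4b}{\log s}\le2b.\tag{4}$$

**A power series for each layer.** For $|\rho|\le1$, let $Z_\rho=\rho X_i+\sqrt{1-\rho^2}\,Z$ and
$$\Phi_k(\rho)=\mathbb E\big[(g(Z_\rho,F)-g(Z_\rho,F'))\mathbf 1_{E_k}\big].$$
The sensitivity bound gives $|\Phi_k|\le\pi_k$. Put
$$h_k(x,c)=\Pr[E_k\mid X_i=x,F'=c],\qquad u_k=\ell\,\mathbf 1_{\Omega_k}-h_k.$$
The function $u_k$ is bounded, and
$$\Phi_k(\rho)=\int\big\langle U_\rho g(\cdot,c),u_k(\cdot,c)\big\rangle_{L^2(\gamma)}\,d\nu(c)=\sum_jc_{k,j}\rho^j,$$
where $c_{k,j}=\int\langle g(\cdot,c),\Pi_ju_k(\cdot,c)\rangle_{L^2(\gamma)}\,d\nu(c)$. The operator $\Pi_1$ has kernel $\langle z,x\rangle$, so
$$c_{k,1}=\mathbb E\big[(g(Z,F)-g(Z,F'))\langle Z,X_i\rangle\mathbf 1_{E_k}\big].$$
By dominated convergence, (3) equals $\sum_kc_{k,1}$.

**Bounding the coefficients.** Let $r_k=2^{-k/2}$ and $p_k=1+2^{-k}$, and let $q_k\ge2$ be the exponent conjugate to $p_k$. The function $G(c)=\|g(\cdot,c)\|_{L^2(\gamma)}$ satisfies $G\le n$ almost everywhere and $\int G^2d\nu\le n$. Thus $\|G\|_{L^{q_k}(\nu)}\le n^{1/p_k}$. Proposition A.1 and Hölder's inequality give
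$$|c_{k,j}|\le r_k^{-j}\int G(c)\,\|u_k(\cdot,c)\|_{L^{p_k}(\gamma)}\,d\nu(c)\le r_k^{-j}B_k,\qquad B_k:=\Big(n\int|u_k|^{p_k}\Big)^{1/p_k}.$$

For $k=0$, write
$$u_0=(\ell-1)\mathbf 1_{\Omega_0}-\mathbf 1_{\Omega_0^c}+(1-h_0).$$
Each of the last two terms has squared $L^2$ norm at most $1-\pi_0$, which is at most $b$ by (4). Hence
$$B_0\le\sqrt n\,(\sqrt{2sb}+2\sqrt b)\le3\sqrt{snb}.$$

For $k\ge1$, we have $|u_k|\le s^{2^k}$ and $\int|u_k|\le2\pi_k$, so $\int|u_k|^{p_k}\le2s\pi_k$. Every $y\ge0$ satisfies $y^{1/p_k}\le ey+e^{-2^k}$, as one sees by separating the cases $y\ge e^{-q_k}$ and $y<e^{-q_k}$. Hence
$$B_k\le2esn\pi_k+e^{-2^k}.$$

**Summing the layers.** Proposition A.3 gives $|c_{k,1}|\le2J\,2^{k/2}(\pi_k+2^{-J}B_k)$. By Cauchy–Schwarz and (4),
$$\sum_{k\ge0}2^{k/2}\pi_k\le\sqrt{1+4b/\log s}.$$
Also $\sum_{k\ge1}2^{k/2}\pi_k\le2b$ and $\sum_{k\ge1}2^{k/2}e^{-2^k}\le1$. Therefore
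$$w_i\le2J\left(\sqrt{1+\frac{4b_i}{\log s}}+2^{-J}\big(3\sqrt{snb_i}+4esnb_i+1\big)\right).$$
The right side is concave and increasing in $b_i$, and the $b_i$ have average at most $s/n$. Since $3s+4es^2+1\le12s^2$, the choice $J=\lceil\log_2(12s^2)\rceil$ yields
$$\frac1n\sum_iw_i\le2J\left(\sqrt{1+\frac{4s}{n\log s}}+1\right)\lesssim\kappa(s,n).\qquad∎$$

### B.3 Proof of Lemma 3.6

As in Appendix B.2, translate the samples, center the test $g$, and write $F=f(X)$ and $b_i=I(X_i;F)$. Let $\hat X_i=X_i/\|X_i\|$ and $p=2D$. We combine a linear proxy, as in [BM87], with a near-orthogonality estimate of the kind used in [DKS17].

**A proxy for the identity.** Solving a Vandermonde system gives $c_1,\dots,c_p$ with $\sum_jc_jj=1$ and $\sum_jc_jj^r=0$ for $r=3,5,\dots,2p-1$. Let $Q=\sum_j|c_j|/\zeta$ and
$$\phi(t)=\frac1Q\sum_{j=1}^pc_j\,e^{-(jQ)^2/2}\sinh(jQt).$$
This function is odd, and $\|\phi\|_{L^1(\gamma)}\le\zeta$ because $|\sinh|\le\cosh$. We have $e^{-a^2/2}\sinh(at)=\sum_{r\text{ odd}}a^r\mathrm{He}_r(t)/r!$. So $\chi(t):=t-\phi(t)$ has no Hermite component of degree below $2p+1$. Consequently, for unit vectors $u,u'$,
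$$\big|\mathbb E\,\chi(\langle Z,u\rangle)\chi(\langle Z,u'\rangle)\big|\le\|\chi\|_2^2\,|\langle u,u'\rangle|^{2p+1}.\tag{5}$$
The norm $\|\chi\|_2$ depends only on $D$ and $\zeta$. Decompose
$$\sum_i\langle Z,X_i\rangle=\sum_i\|X_i\|\,\phi(\langle Z,\hat X_i\rangle)+Y,\qquad Y:=\sum_i\|X_i\|\,\chi(\langle Z,\hat X_i\rangle).$$

**The proxy terms.** The $i$-th term of the first sum is odd in $X_i$. We may therefore subtract $g(Z,F')$ as in (3). The term then contributes at most $\mathbb E\|X_i\|\cdot\|\phi\|_1\le\zeta\sqrt d$.

**The remainder.** Let $X'$ be a conditionally independent copy of $X$ given $F$, with $Z$ independent of both. Define
$$\Lambda=\max_i\|X_i\|\cdot\sup_{\|u\|=1}\sum_i\langle\hat X_i,u\rangle^{2p},\qquad M_j=\max_i|\langle\hat X_i,X_j'\rangle|.$$
By Cauchy–Schwarz, the bound $\mathbb Eg^2\le n$, and (5),
$$\begin{aligned}
\big(\mathbb E[g(Z,F)Y]\big)^2&\le n\,\mathbb E\big[\mathbb E[Y\mid Z,F]^2\big]\\
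&\le n\|\chi\|_2^2\ \mathbb E\sum_{i,j}\|X_i\|\|X'_j\|\,|\langle\hat X_i,\hat X_j'\rangle|^{2p+1}\\
&\le n\|\chi\|_2^2\,\|\Lambda\|_{L^2}\sum_j\|M_j\|_{L^2}.
\end{aligned}$$

The supremum in $\Lambda$ is at most the operator norm of the Gram matrix of the vectors $\hat X_i^{\otimes p}$. That norm is at most
$$1+\Big(\sum_{i\ne j}\langle\hat X_i,\hat X_j\rangle^{2p}\Big)^{1/2}.$$
Each summand has expectation at most $(2p-1)!!/d^p$, and $n^2\le d^p$. Also $\mathbb E\max_i\|X_i\|^2\lesssim d+\log n$, and the norms are independent of the directions. Hence $\|\Lambda\|_{L^2}\le C_D\sqrt d$.

By data processing, $I(X;X_j')\le I(F;X_j')=b_j$. If $X$ and $X_j'$ were independent, we would have $\mathbb E\,e^{M_j^2/4}\le\sqrt2\,n$. Proposition A.2 therefore gives $\mathbb EM_j^2\le4(b_j+\log2n)$. By concavity of the square root,
$$\frac1n\big|\mathbb E[g(Z,F)Y]\big|\le C_{D,\zeta}\,d^{1/4}\big(\operatorname{info}(f)/n+\log2n\big)^{1/4}.$$
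Adding the proxy terms proves the lemma. ∎

## Appendix C: Omitted Proofs from Section 4

Constants in this appendix may depend on $\lambda$, $\eta$ and $R$.

### C.1 Proof of Lemma 4.2

**Truncation.** Let $\theta\in K$ and let $v$ be a unit vector. Since $\nabla^2\Upsilon=\operatorname{Cov}[T]\preceq I$ on the $\eta$-neighborhood of $K$,
$$\log\mathbb E_\theta\,e^{t\langle v,T-\mathbb E_\theta T\rangle}\le t^2/2\quad\text{for }|t|\le\eta/2,\qquad\|\mathbb E_\theta\bar T\|\le R.$$
Hence $Y=\langle v,\bar T\rangle$ satisfies $\|Y\|_{L^6(q_\theta)}\le M$ for some $M=M(\eta,R)\ge1$. Set
$$\xi=\lambda/16,\qquad\Delta=M^3\sqrt m/\xi^2,\qquad\omega=\min\{k/\Delta,\sqrt{\xi/M^3}\},\qquad S_0=\{\|\bar T\|\le\Delta\}.$$
Markov's inequality gives $q_\theta(S_0^c)\le mM^2/\Delta^2=(\xi/M)^4$. By Hölder's inequality and $|\sin y-y|\le|y|^3$,
$$\|Y\mathbf 1_{S_0^c}\|_{L^2(q_\theta)}\le\xi,\qquad\|\omega^{-1}\sin(\omega Y)-Y\|_{L^2(q_\theta)}\le\omega^2M^3\le\xi.\tag{6}$$

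**Sines from indicators.** For $v\in\mathcal V$ and $t\in\mathbb R^m$ with $\|t\|\le\Delta$, define
$$\mathbf a_v=\bigoplus_{r\text{ odd}}(-1)^{(r-1)/2}\sqrt{\frac{(\omega\Delta)^r}{r!}}\;v^{\otimes r},\qquad\mathbf b_t=\bigoplus_{r\text{ odd}}\sqrt{\frac{(\omega\Delta)^r}{r!}}\;(t/\Delta)^{\otimes r}.$$
Then $\langle\mathbf a_v,\mathbf b_t\rangle=\sin(\omega\langle v,t\rangle)$ and $\|\mathbf b_t\|^2\le\|\mathbf a_v\|^2=\Gamma:=\sinh(\omega\Delta)$. Add one coordinate, equal to zero in every $\mathbf a_v$, so that $\|\mathbf b_t\|^2=\Gamma$.

Let $\mathcal T$ be a $\xi$-net of the ball of radius $\Delta$, with $|\mathcal T|\le(3\Delta/\xi)^m$. Let $G$ be a standard Gaussian vector in the span of the $\mathbf a_v$ and of the $\mathbf b_t$ with $t\in\mathcal T$. The variable
$$\omega^{-1}\sqrt{\pi\Gamma/2}\;\langle G,\mathbf a_v\rangle\operatorname{sign}\langle G,\mathbf b_t\rangle$$
has mean $\omega^{-1}\sin(\omega\langle v,t\rangle)$ and subgaussian norm $O(\Gamma/\omega)=O(\Delta e^k)$. Average it over independent copies $G_1,\dots,G_N$. By subgaussian concentration and a union bound, we can take
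$$N=O\big(\xi^{-2}\Delta^2e^{2k}\log(2|\mathcal V||\mathcal T|)\big)=O(m^2\log(2m)e^{2k})$$
and fix the $G_j$ so that every average, for $(v,t)\in\mathcal V\times\mathcal T$, is within $\xi$ of its mean.

For $x\in S_0$, let $t(x)$ be the first nearest point of $\mathcal T$ to $\bar T(x)$. Define
$$S_j=\{x\in S_0:\langle G_j,\mathbf b_{t(x)}\rangle\ge0\},\qquad\psi_v=\frac{\sqrt{\pi\Gamma/2}}{\omega N}\sum_{j=1}^N\langle G_j,\mathbf a_v\rangle\,(2\cdot\mathbf 1_{S_j}-\mathbf 1_{S_0}).$$
The map $t\mapsto\omega^{-1}\sin(\omega\langle v,t\rangle)$ is $1$-Lipschitz. So $\psi_v$ is within $2\xi$ of $\omega^{-1}\sin(\omega Y)$ on $S_0$, and it vanishes outside $S_0$. Thus $|\psi_v|\le1/\omega+2\xi\le2/\omega$. Together with (6), we get $\|\psi_v-Y\|_{L^2(q_\theta)}\le4\xi=\lambda/4$. ∎

### C.2 Proof of Theorem 4.1

**Privacy.** Changing one sample changes $\mathcal L(\theta)$ by at most $4/(n\omega)$. The unnormalized density and its integral each change by a factor of at most $e^{\varepsilon/2}$. So the algorithm is $\varepsilon$-DP.

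**Identifiability.** Let $d_\psi(\theta,\theta')=\max_v|\mathbb E_\theta\psi_v-\mathbb E_{\theta'}\psi_v|$. The derivative of $\mathbb E_\theta\psi_v$ in a unit direction $u$ is $\operatorname{Cov}_\theta(\psi_v,\langle u,T\rangle)$. By Lemma 4.2, this is within $\lambda/4$ of $v^\top\operatorname{Cov}_\theta[T]u$. It is therefore at most $2$ in absolute value, and at least $\lambda/2$ when $\|v-u\|\le\lambda/4$. Integrating along segments in $K$ gives
$$\tfrac\lambda2\|\theta-\theta'\|\le d_\psi(\theta,\theta')\le2\|\theta-\theta'\|.$$

**Accuracy.** Let $W=\mathcal L(\theta^\star)$, so that $|\mathcal L(\theta)-d_\psi(\theta,\theta^\star)|\le W$ for all $\theta\in K$. Each $\psi_v$ has variance at most $4$ and is bounded by $2/\omega$. Put $m'=m+\log(1/\beta)$. Bernstein's concentration inequality and a union bound over $\mathcal V$ give, with probability at least $1-\beta/2$,
$$W\le C\big(\sqrt{m'/n}+m'/(n\omega)\big).$$

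Let $a=n\varepsilon\omega/8$ and $V(c)=\int_Ke^{-c\|\theta-\theta^\star\|}d\theta$. Shrinking $K$ toward $\theta^\star$ by the factor $\lambda/8$ keeps it inside $K$, so $V(2a)\ge(\lambda/8)^mV(a\lambda/4)$. Hence
$$\Pr\big[\|\hat\theta-\theta^\star\|>t\mid X\big]\le e^{2aW-a\lambda t/4}\,\frac{V(a\lambda/4)}{V(2a)}\le e^{2aW-a\lambda t/4}(8/\lambda)^m.$$
This is at most $\beta/2$ for $t=C(W+m'/a)$. The theorem follows from $1/\omega\le C(1+\sqrt m/k)$ and $\varepsilon\le1$. ∎

The algorithm does not depend on $\beta$. Integrating the tail bound shows that its root mean squared error is
$$O\Big(\sqrt{m/n}+\big(1+\sqrt m/k\big)\,m/(n\varepsilon)\Big).\tag{7}$$

## Appendix D: Omitted Details from Section 5

### D.1 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* **Part 1.** By Markov's inequality, an estimator with root mean squared error $\mathcal R$ has error at most $\sqrt{20}\,\mathcal R$ with probability $0.95$. For $s\le n$ we have $w(f)\lesssim\min\{\sqrt d,\log s\}$. So (1) gives both privacy terms of the lower bound. The term $\sqrt{d/n}$ is the classical non-private minimax rate.

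For the upper bound, apply (7) with $k=\frac1{24}\log s$. When $C$ is large enough, $k\ge1$ and the counts occupy
$$(N+1)\log_2(n+1)\le C'(d\log2n)^{5/2}s^{1/12}\le s$$
bits. The constant estimate $0$ has error at most $1$.

**Part 2.** Let $b=\min\{d,\lfloor s/n\rfloor\}$ and $B=\lceil d/b\rceil$. Split the coordinates into $B$ blocks of size at most $b$, and give each block its own group of $\lfloor n/B\rfloor$ samples. For each such sample, keep the signs of the coordinates in its block. This uses at most $s$ bits.

Within a block, the sign vectors follow an exponential family with $T(y)=y$ and
$$\theta_j=\operatorname{artanh}\big(\operatorname{erf}(\mu_j/\sqrt2)\big).$$
The map $\mu_j\mapsto\theta_j$ fixes $0$ and is bi-Lipschitz on $[-1,1]$. So $\theta$ lies in a ball of constant radius. The covariance is $\operatorname{diag}(1-\tanh^2\theta_j)$, and Assumption 2.2 holds with absolute constants.

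Apply (7) with $k=\sqrt b$. Clamp each coordinate of the estimate to the image of $[-1,1]$, and invert the map. Since $bB\le2d$, each block has mean squared error $O((r^\star)^2)$. The groups are disjoint, so the combined estimator is $\varepsilon$-DP. Its error is $O(r^\star\sqrt B)$, and $B\le1+2nd/s$.

**Part 3.** Keep the sum of the coordinatewise sign vectors. It takes at most $(n+1)^d$ values and has Euclidean sensitivity $2\sqrt d$. Apply the Gaussian mechanism and divide by $n$. Then clamp each coordinate and invert $\mu_j\mapsto\operatorname{erf}(\mu_j/\sqrt2)$ on $[-1,1]$. ∎

*Proof of Corollary 5.2.* Since $n\le d/\varepsilon^2$, we have $r^\star\le2d/(n\varepsilon)$. The two upper bounds follow, by Markov's inequality, from part 2 above with $s=nd$ and from (7) with $k=\sqrt d$.

For the lower bounds, apply (1) with $\alpha=Pd/(n\varepsilon)\le1/12$ and $L=d$. This gives
$$w(f)\ge\frac{\sqrt d}{3600P}.$$
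Let $s=\max\{s^\star,8\}$. By Lemma 3.5, either $\log s\ge c_P\sqrt d$ or $s\log s\ge c_Pnd$. For large $d$, each alternative forces $s=s^\star$. In the second case, either $s>nd$, or $\log s\le2\log n$ and so $s\ge c_Pnd/(2\log n)$.

If $n\le d^D$, then Lemma 3.6 with $\zeta=1/(7200P)$ gives $s^\star/n+\log2n\ge c_{P,D}\,d$. The term $\log2n$ is $o(d)$, which completes the proof. ∎

### D.2 Proof of Theorem 5.3

Let $p=d/2$ and $M\in\mathbb R^{p\times p}$. Let $\Sigma_M$ be the covariance of $(u,Mu+z)$, where $u,z$ are independent standard Gaussian vectors in $\mathbb R^p$. Then
$$\Sigma_M=BB^\top,\qquad B=\begin{pmatrix}I&0\\M&I\end{pmatrix}.$$
If $\|M\|_F\le1$, then $B$ and $B^{-1}$ have operator norm at most $2$, so $I/4\preceq\Sigma_M\preceq4I$. The lower-left block of $\Sigma_M$ is $M$. We use the same block of $\widehat\Sigma$ to estimate $M$.

Draw the entries of $M$ independently from $\mathcal N(0,\sigma^2)$ with $\sigma=6\alpha/p$. As in Section 3.5, the estimate has Frobenius error at most $\alpha$ with probability at least $0.949$. Since $n\le e^d$, the first halves $u_1,\dots,u_n$ of the samples all have norm at most $C\sqrt d$ with probability at least $0.99$. They are independent of $M$. We can therefore fix values $u_i$ with these norms for which the conditional success probability is at least $0.9$.

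With the $u_i$ fixed, we have an $(\varepsilon,\delta)$-DP algorithm based on an $s$-bit statistic of the second halves $X_i\sim\mathcal N(Mu_i,I_p)$. This is a Gaussian linear model with $m=p^2$, $A_iM=Mu_i$ and $A_iA_i^\top=\|u_i\|^2I_p$. Lemmas 3.4 and 3.5 give
$$\sigma n\varepsilon\sqrt d\,\kappa(s,n)\gtrsim p\sqrt L.$$
Substituting $\sigma=6\alpha/p$ proves the theorem. ∎
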